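# A short proof of the prediction rate for the partially functional linear model, with a corrected confidence level

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits least squares with a kernel penalty and an $\ell_1$-penalty in the partially functional linear model (PFLM), where $p_0\ge1$ of the $p$ scalar coefficients are nonzero. Under eigenvalue, design, tail and entropy conditions, Lv, He and Wang (2021) state that the suitably tuned estimator has squared prediction error of order $n^{-2r/(2r+1)}+p_0\log(2p)/n$ with probability $1-2e^{-cn\mu^2}$. Here $r$ measures smoothness and $\mu^2$ is the ridge parameter. We give a short proof of this rate without empirical process theory. It covers all $n,p,p_0$ if the constants may depend on the $\ell_1$-norm of the scalar coefficients. The constants are uniform in those coefficients when the rate is below a small multiple of $1/\log^2(2n)$.

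We recover the stated probability under a fourth moment condition satisfied by Gaussian and by bounded functional covariates; the uniform version also needs $p_0\mu^2\lesssim1$. Without the moment condition, the exponent loses a logarithmic factor. Two examples show that neither this loss nor the restriction on $p_0\mu^2$ can be avoided, so the original probability statement needs correction.

**Keywords:** functional linear models, prediction rates, sparsity, reproducing kernel Hilbert space.

## 1. Introduction

In the PFLM, a response $Y$ depends on a centered, square-integrable process $X$ on a compact interval $\mathcal T$ and on a vector $\mathbf Z\in\mathbb R^p$ through

$$Y=\langle X,f^*\rangle_{\mathcal L_2}+\mathbf Z^T\gamma^*+\varepsilon. \tag{1.1}$$

The noise $\varepsilon$ is standard normal and independent of $(X,\mathbf Z)$. The slope $f^*$ belongs to a reproducing kernel Hilbert space (RKHS), and the support $S_0$ of $\gamma^*$ has size $p_0\ge1$. Both $p$ and $p_0$ may grow with the sample size $n$.

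The main theorem of Lv, He and Wang (2021, Theorem 1) bounds the prediction error of a doubly penalized estimator in this model. That theorem is our subject. We do not reprove their separate results on coefficient estimation, minimax lower bounds or sketching.

### 1.1 Our Contributions

The first contribution is a short proof, based on two observations.

1. Fitting ridge regression to the pure noise splits the stochastic error exactly into one term for each penalty. The kernel spectrum then enters through a single expected determinant.
2. The population norm is controlled by the empirical norm one level set at a time. This treats the functional and scalar parts together, so no cross terms between them arise.

The probabilistic tools are Gaussian concentration and the inequalities of Markov, Jensen and Hoeffding. We need no entropy bounds, symmetrization, contraction or Talagrand-type inequality. Two of the three bounds in the original design condition are never used.

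The second contribution is a correction. As printed, the probability in the original theorem is false under its hypotheses, even for $p=1$ and a fixed regression function. Theorem 1 below proves the original rate under those hypotheses with a logarithmic factor in the exponent, and removes the factor under a fourth moment condition. It also specifies how the constants depend on $\gamma^*$. Theorem 2 shows that the changes to the exponent are necessary.

### 1.2 Related Work

Cai and Yuan (2012) obtained the rate $n^{-2r/(2r+1)}$ without scalar covariates. Zhang and Lei (2023) allow a slowly growing number of unpenalized scalar covariates. For the sparse model, Lv, He and Wang describe their proof as an adaptation of Müller and van de Geer (2015) using empirical process bounds for kernel classes. The latter paper localizes the estimator and controls a quadratic process and a multiplier process by entropy bounds, symmetrization and contraction. It assumes $p_0\sqrt{\log(2p)/n}\lesssim1$. We keep its basic inequality and orthogonal decomposition and replace the probabilistic argument. Our comparison with Lv, He and Wang rests on the main text of their arXiv version, whose appendices we have not seen.

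Our ingredients have precedents. Chernozhukov, Hansen and Liao (2017) profile out the ridge part of a ridge-plus-lasso estimator. Bellec and Tsybakov (2017) turn median bounds into exponential bounds by Gaussian concentration. The formula for an expected Gram determinant is classical; see Sun, Gomez and Schmidhuber (2012) for kernels.

Lemma 2 combines two devices from margin bounds in classification: Maurey's sampling method (Schapire et al., 1998) and PAC-Bayesian Gaussian perturbation (Langford and Shawe-Taylor, 2002). Its closest predecessor is Haviv and Regev (2017, Theorem 3.1), who use Maurey's method at several scales for a two-sided norm comparison on an $\ell_1$-ball. Related one-sided comparisons appear in Srebro, Sridharan and Tewari (2010) and, by a PAC-Bayesian argument, in Oliveira (2016). We prove the versions we need directly.

### 1.3 Paper organization

Section 2 sets up the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A. Appendix B records three standard inequalities.

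## 2. Problem Statement and Method

### 2.1 Notation

We observe $n$ independent copies of $(Y,X,\mathbf Z)$. For a function $g$ of the covariates, $\|g\|^2=\mathbb Eg^2$, where the expectation is over a new observation. The empirical measure, inner product and norm are $\mathbb P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, these and the constants implicit in $\lesssim$ and $\asymp$ depend only on the constants in the assumed conditions, those in the tuning rule (3.2), and an upper bound for $\|f^*\|_K$.

### 2.2 Kernel Method

Let $K$ be a continuous positive semi-definite kernel on $\mathcal T$, with RKHS $\mathcal H_K$ and integral operator $L_K$. Put $W=L_KX\in\mathcal H_K$. By the reproducing property,

$$\langle X,f\rangle_{\mathcal L_2}=\langle W,f\rangle_K,\qquad \|W\|_K=\|L_K^{1/2}X\|_{\mathcal L_2}.$$

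Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $\mathbb E[W\otimes W]$, with orthonormal eigenvectors $e_\ell\in\mathcal H_K$. They are also the positive eigenvalues of $L_K^{1/2}L_\Sigma L_K^{1/2}$, where $\Sigma$ is the covariance function of $X$.

### 2.3 Regularized Estimation

We write $g=(f,\gamma)$ for the predictor $\langle W,f\rangle_K+\mathbf Z^T\gamma$, and $g^*=(f^*,\gamma^*)$. The estimator is any minimizer

$$\widehat g=(\widehat f,\widehat\gamma)\in\mathop{\rm argmin}_{g=(f,\gamma)\in\mathcal H_K\times\mathbb R^p}\Big\{\|Y-g\|_n^2+\mu^2\|f\|_K^2+\lambda\|\gamma\|_1\Big\}. \tag{2.1}$$

A component of $f$ orthogonal to $W_1,\dots,W_n$ only increases the penalty, so $\widehat f$ lies in their span. The quadratic part of the criterion defines the seminorm

$$\|g\|_{n,\mu}^2=\|g\|_n^2+\mu^2\|f\|_K^2.$$

## 3. Main Results: Prediction Rates

### 3.1 Upper Bounds

Let $f_j$ minimize $\|Z_j-\langle W,f\rangle_K\|$ over $\mathcal H_K$. Set $\Pi=(\langle W,f_j\rangle_K)_{j\le p}$ and $\widetilde{\mathbf Z}=\mathbf Z-\Pi$. The following four conditions are those of Lv, He and Wang.

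**Condition A** (Eigenvalues). $\mathbb E[\widetilde{\mathbf Z}\widetilde{\mathbf Z}^T]\succeq\Lambda_{\min}^2I$ and $\mathbb E[\Pi\Pi^T]\preceq\Lambda_{\max}^2I$, where $\Lambda_{\min}>0$ and $\Lambda_{\max}<\infty$.

**Condition B** (Design). For every $j$, $|Z_j|\le C_z$, $|\Pi_j|\le C_\pi$ and $\|f_j\|_K\le C_h$.

**Condition C** (Light tail). $\mathbb P(\|W\|_K\ge t)\le c_1e^{-c_2t^2}$ for all $t>0$.

**Condition D** (Entropy). $s_\ell\asymp\ell^{-2r}$ for some $r>1/2$.

The next condition is optional. It affects only the confidence level.

**Condition E** (Fourth moment). For all $f\in\mathcal H_K$,
$$\mathbb E\langle W,f\rangle_K^4\le c_3\|f\|_K^2\,\mathbb E\langle W,f\rangle_K^2.$$

Condition E holds if $\|W\|_K$ is bounded. It also holds if the linear functionals of $X$ have bounded kurtosis, as Cai and Yuan (2012) assume. In particular, it holds for Gaussian $X$ with $c_3=3s_1$. Of Condition B we use only $|Z_j|\le C_z$.

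Each $\widetilde Z_j$ is orthogonal to every $\langle W,f\rangle_K$, so
$$\|g\|^2=\|\widetilde{\mathbf Z}^T\gamma\|^2+\|\Pi^T\gamma+\langle W,f\rangle_K\|^2.$$
With $\Lambda=1+\Lambda_{\max}/\Lambda_{\min}$, Condition A therefore gives

$$\Lambda_{\min}\|\gamma\|_2\le\|g\|,\qquad \|\langle W,f\rangle_K\|\le\Lambda\|g\|. \tag{3.1}$$

We use the original orders for the tuning parameters, making explicit the usual requirement that the constant in $\lambda$ be large enough:

$$\mu\asymp n^{-\frac r{2r+1}}+\sqrt{\frac{\log(2p)}n},\qquad 10C_z\sqrt{\frac{\log(2p)}n}\le\lambda\lesssim\sqrt{\frac{\log(2p)}n}. \tag{3.2}$$

Finally, put

$$R_n^2=n^{-\frac{2r}{2r+1}}+\frac{p_0\log(2p)}n,\qquad \tau=\log(e+1/\lambda)\lesssim\log(2n).$$

**Theorem 1.** *Assume Conditions A–D and (3.2). Let $\omega=1$ if Condition E is also assumed, and $\omega=\tau$ otherwise. Then*

$$\|\widehat g-g^*\|^2\le CR_n^2$$

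*in each of the following senses.*

*(i) For all $n$ and $1\le p_0\le p$, the bound holds with probability at least $1-2\exp(-cn\mu^2/\omega)$. Here $c,C$ may also depend on an upper bound for $\|\gamma^*\|_1$.*

*(ii) If $R_n\tau\le c$, the bound holds with probability at least $1-2\exp(-cn\min\{\mu^2/\omega,\,1/p_0\})$. Here $c,C$ do not depend on $\gamma^*$.*

Under Condition E, part (i) has exactly the rate and probability stated by Lv, He and Wang. So does part (ii) when $p_0\mu^2\lesssim1$. For small $\lambda$, both $R_n\tau\le c$ and $p_0\mu^2\lesssim1$ follow from the assumption $p_0\lambda\lesssim1$ of Müller and van de Geer.

We do not claim constants uniform in $\gamma^*$ when $R_n\tau>c$. In that range $R_n^2$ is at least of order $1/\log^2(2n)$.

### 3.2 Lower Bounds

The next theorem bounds the failure probability from below.

**Theorem 2.** *(i) There is a design satisfying Conditions A–D, with $r=2$ and $p=p_0=1$, that has the following property. For every sequence $1\le\omega_n=o(\log n)$ there is a fixed $f^*$ with $\|f^*\|_K\le1$ such that, for $\gamma^*=1$, any tuning (3.2) and any $c,C>0$,*

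$$\mathbb P\big(\|\widehat g-g^*\|^2>CR_n^2\big)>2\exp(-cn\mu^2/\omega_n)\quad\text{for infinitely many }n.$$

*(ii) Let $2\le p_0\le p$, with $p_0$ a power of two. There is a design satisfying Conditions A–E with absolute constants that has the following property. For every $n$, every estimator $\widetilde g$ and every $t>0$, some $\gamma^*$ with $p_0$ nonzero entries, together with $f^*=0$, gives*

$$\mathbb P\big(\|\widetilde g-g^*\|\ge t\big)\ge\tfrac12e^{-2n/p_0}.$$

With $\omega_n=1$, part (i) refutes the probability $1-2e^{-cn\mu^2}$ under Conditions A–D alone. Since $\tau\asymp\log n$ in that example, the factor $\tau$ in Theorem 1 has the best possible order there. Part (ii) shows that a bound uniform in $\gamma^*$ can hold with probability $1-2e^{-cn\mu^2}$, for large $n$, only if $p_0\mu^2\lesssim1$.

## 4. Conclusion

Under Conditions A–D and the tuning (3.2), the prediction rate of (2.1) follows from a ridge identity for the noise and a comparison of level sets. The same argument identifies two necessary corrections to the confidence level. We leave open whether the restriction $R_n\tau\le c$ in the uniform bound can be relaxed to $R_n\le c$.

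## Appendix A. Proofs of the Main Results

We use three consequences of (3.2) and $r>1/2$:

$$\lambda\lesssim\mu,\qquad \mu^2\lesssim\lambda+\lambda^2,\qquad \mu^{-1/r}\lesssim n^{1/(2r+1)}\lesssim n\mu^2. \tag{A.1}$$

Lemmas 1 and 3 assume Conditions A–D and (3.2), with $\omega$ as in Theorem 1.

### A.1 The noise

**Lemma 1.** *With probability at least $1-2e^{-n\mu^2}$, every $g=(f,\gamma)$ satisfies*

$$\langle\varepsilon,g\rangle_n\le C\mu\|g\|_{n,\mu}+\tfrac\lambda4\|\gamma\|_1.$$

**Proof.** Let $\mathbb K=(\langle W_i,W_k\rangle_K)_{i,k\le n}$ and $\mathbb H=\mathbb K(\mathbb K+n\mu^2I)^{-1}$. We first bound $\operatorname{tr}\mathbb H$.

Almost surely $\mathbb K=\zeta\zeta^T$, where $\zeta_{i\ell}=\langle W_i,e_\ell\rangle_K$. The rows of $\zeta$ are independent, and $\mathbb E\zeta_{i\ell}\zeta_{i\ell'}=s_\ell1\{\ell=\ell'\}$. For a set $S$ of $k$ rows and a set $J$ of $k$ columns, expanding the determinant thus gives $\mathbb E(\det\zeta_{S,J})^2=k!\prod_{\ell\in J}s_\ell$.

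Now use $x/(1+x)\le\log(1+x)$, expand in principal minors, and apply the Cauchy–Binet formula and $\binom nkk!\le n^k$:

$$\mathbb Ee^{\operatorname{tr}\mathbb H}\le\mathbb E\det\Big(I+\frac{\mathbb K}{n\mu^2}\Big)=\sum_{|S|=|J|}\frac{\mathbb E(\det\zeta_{S,J})^2}{(n\mu^2)^{|J|}}\le\prod_{\ell\ge1}\Big(1+\frac{s_\ell}{\mu^2}\Big).$$

The logarithm of the product is at most $\int_0^\infty\log(1+C\mu^{-2}x^{-2r})\,dx\lesssim\mu^{-1/r}$. By (A.1) and Markov's inequality, $\operatorname{tr}\mathbb H\lesssim n\mu^2$ with probability at least $1-e^{-n\mu^2}$. Condition on such a design.

Let $\alpha=(\mathbb K+n\mu^2I)^{-1}\varepsilon$ and $f_\varepsilon=\sum_i\alpha_iW_i$. The ridge fit $g_\varepsilon=(f_\varepsilon,0)$ has fitted values $\mathbb H\varepsilon$ and residuals $(I-\mathbb H)\varepsilon=n\mu^2\alpha$. Writing $\mathbb Z$ for the scalar design matrix, we obtain the identity

$$\langle\varepsilon,g\rangle_n=\langle g_\varepsilon,g\rangle_n+\mu^2\langle f_\varepsilon,f\rangle_K+\gamma^Tu,\qquad u=\tfrac1n\mathbb Z^T(I-\mathbb H)\varepsilon.$$

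The first two terms sum to at most $\|g_\varepsilon\|_{n,\mu}\|g\|_{n,\mu}$. Taking $g=g_\varepsilon$ shows that $\|g_\varepsilon\|_{n,\mu}^2=\varepsilon^T\mathbb H\varepsilon/n$, which exceeds $4\operatorname{tr}\mathbb H/n$ with probability at most $1/4$. Each $u_j$ is centered Gaussian with variance at most $C_z^2/n$, so

$$\mathbb P(\|u\|_\infty>\lambda/4)\le2p\,e^{-n\lambda^2/(32C_z^2)}\le(2p)^{-2}\le1/4.$$

Consequently,

$$\Phi(\varepsilon)=\sup\big\{\langle\varepsilon,g\rangle_n-\tfrac\lambda4\|\gamma\|_1:\ \|g\|_{n,\mu}\le1\big\}$$

is at most $C\mu$ with probability at least $1/2$. The function $\Phi$ is $n^{-1/2}$-Lipschitz. By (B.1), it is at most $(C+\sqrt2)\mu$ with probability at least $1-e^{-n\mu^2}$. The claim follows by homogeneity. ∎

### A.2 Population and empirical norms

**Lemma 2.** *Let $V$ be a random element of a separable Hilbert space $H$ and $\mathbf z$ a random vector in $\mathbb R^p$, with $\|V\|_H\le a$ and $\|\mathbf z\|_\infty\le b$, where $a,b>0$. Let $m\ge1$ be an integer, and put*
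$$Q=a^2+b^2\log(2p),\qquad L=\log(4m).$$
*Take $n\ge32QL^2$ independent copies of $(V,\mathbf z)$. With probability at least $1-e^{-n/m}$, every $g=\langle V,f\rangle_H+\mathbf z^T\gamma$ with $\|f\|_H\le1$ and $\|\gamma\|_1\le1$ satisfies*

$$\mathbb E\min(g^2,9m)\le18\|g\|_n^2+63.$$

**Proof.** We may assume that $H$ is finite-dimensional. Indeed, restricting $f$ to increasing finite-dimensional subspaces with dense union gives decreasing events, and both sides of the inequality are continuous in $f$.

*Step 1: randomize $g$.* Fix $j\in\{1,\dots,m\}$, and set

$$\sigma^2=\frac j{8La^2},\qquad k=\Big\lfloor\frac{16Lb^2}j\Big\rfloor.$$

Let $\theta=(h,v_1,\dots,v_k)$, where $h\in H$ and each $v_i$ is one of the $2p$ vertices of the unit $\ell_1$-ball. Put $g_\theta=\langle V,h\rangle_H+\mathbf z^T\bar v$, where $\bar v$ is the average of the $v_i$, or $0$ if $k=0$.

Consider two laws for $\theta$, each with independent components. Under $\pi$, $h\sim N(0,\sigma^2I)$ and the $v_i$ are uniform. Under $\nu$, $h\sim N(f,\sigma^2I)$ and each $v_i$ has mean $\gamma$, which is possible because $\|\gamma\|_1\le1$. Only $\nu$ depends on $g$, and

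$$\mathrm{KL}(\nu\|\pi)\le\frac1{2\sigma^2}+k\log(2p)\le\frac{16LQ}j.$$

Fix $(V,\mathbf z)$ and draw $\theta$ from $\nu$. The Gaussian error $|\langle V,h-f\rangle_H|$ exceeds $\sqrt j/2$ with probability at most $2e^{-L}$. If $k\ge1$, then $k\ge8Lb^2/j$, and (B.2) gives the same bound for $|\mathbf z^T(\bar v-\gamma)|$. If $k=0$, this second error is at most $b\le\sqrt j/2$.

Thus $\nu(|g_\theta-g|>\sqrt j)\le4e^{-L}=1/m$. At every $(V,\mathbf z)$ we therefore have

$$1\{g^2>9j\}-\tfrac1m\le\nu(g_\theta^2>4j)\le1\{g^2>j\}+\tfrac1m. \tag{A.2}$$

*Step 2: compare one level set.* Define

$$F(\theta)=\tfrac n2\mathbb P(g_\theta^2>4j)-n\mathbb P_n(g_\theta^2>4j),\qquad \xi_j=\log\int e^F\,d\pi.$$

The variable $\xi_j$ does not depend on $g$. For any event $A$,
$$\mathbb Ee^{-1_A}=1-(1-e^{-1})\mathbb P(A)\le e^{-\mathbb P(A)/2}.$$
Independence and Fubini's theorem then give $\mathbb Ee^{\xi_j}\le1$.

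By (B.3), $\int F\,d\nu\le16LQ/j+\xi_j$. Inserting (A.2), we obtain simultaneously for all $g$

$$\mathbb P(g^2>9j)\le2\mathbb P_n(g^2>j)+\frac3m+\frac{32LQ}{nj}+\frac{2\xi_j}n. \tag{A.3}$$

*Step 3: sum over the levels.* By convexity, $\bar\xi=m^{-1}\sum_j\xi_j$ satisfies $\mathbb Ee^{\bar\xi}\le1$. Hence $\bar\xi\le n/m$ with probability at least $1-e^{-n/m}$. For $x\ge0$,

$$\min(x,m)-1\le\sum_{j=1}^m1\{x>j\}\le x.$$

Since $\sum_{j\le m}1/j\le L$, summing (A.3) on the event $\bar\xi\le n/m$ gives

$$\mathbb E\min(g^2/9,m)-1\le2\|g\|_n^2+3+1+2.$$

Adding $1$ and multiplying by $9$ proves the lemma. ∎

A truncation transfers this bound to the PFLM.

**Lemma 3.** *There is $c_0\in(0,1]$ with the following property. If $d\ge1$ and $d\lambda^2\tau^2\le c_0$, then with probability at least $1-\exp\{-cn/(d+\omega/\mu^2)\}$, every $g=(f,\gamma)$ with $\|g\|_{n,\mu}\le1$ and $\|\gamma\|_1^2\le d$ satisfies $\|g\|\le13$.*

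**Proof.** Put $b=C_z\sqrt d$. Since $d\le\lambda^{-2}$, every such $g$ obeys

$$|g|\le\|W\|_K/\mu+b\lesssim(1+\|W\|_K)/\lambda.$$

Let $\Omega=\{\|W\|_K^2\le C_1\tau\}$. Condition C and the Cauchy–Schwarz inequality give
$$\mathbb Eg^21_{\Omega^c}\le C\lambda^{-2}e^{-c_2C_1\tau/2}\le1$$
for a large constant $C_1$. Under Condition E, we also take $C_1\ge2c_3\Lambda^2$.

Apply Lemma 2 to $(V,\mathbf z)=(W/\mu,\sqrt d\,\mathbf Z)1_\Omega$ and the coefficients $(\mu f,\gamma/\sqrt d)$, with

$$a^2=C_1\tau/\mu^2,\qquad m=\lceil b^2+C_1\omega/\mu^2\rceil\lesssim d+\omega/\mu^2.$$

To check its hypothesis, note that $m\lesssim\tau/\lambda^2$, so $L\lesssim\tau$. Hence

$$\frac{QL^2}n\lesssim\frac{\tau^3}{n\mu^2}+d\lambda^2\tau^2\lesssim\frac{\log^3(2n)}{n^{1/(2r+1)}}+c_0.$$

Since $n\gtrsim\lambda^{-2}\ge1/c_0$, a small $c_0$ ensures $32QL^2\le n$.

On the event of Lemma 2, $\|g1_\Omega\|_n\le1$ implies $\mathbb E[\min(g^2,9m)1_\Omega]\le81$. Therefore

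$$\|g\|^2\le82+\mathbb E\big[g^21_\Omega1\{g^2>9m\}\big].$$

If $\omega=\tau$, the last term vanishes, because $g^2\le(a+b)^2\le2m$ on $\Omega$.

Under Condition E, the inequality $g^2>9m\ge9b^2$ forces $|g|\le\frac32|\langle W,f\rangle_K|$, and hence $g^2\le g^4/(9m)\le\langle W,f\rangle_K^4/m$. By (3.1), the last term is then at most
$$\frac{c_3\Lambda^2\|g\|^2}{m\mu^2}\le\frac{\|g\|^2}2.$$
In both cases $\|g\|^2\le164<13^2$. ∎

### A.3 Proof of Theorem 1

Write $\Delta=\widehat g-g^*=(h,\delta)$. Comparing the criterion (2.1) at $\widehat g$ and $g^*$ gives

$$\|\Delta\|_{n,\mu}^2\le2\langle\varepsilon,\Delta\rangle_n-2\mu^2\langle f^*,h\rangle_K+\lambda(\|\gamma^*\|_1-\|\widehat\gamma\|_1).$$

On the event of Lemma 1, the first two terms sum to at most

$$C\mu\|\Delta\|_{n,\mu}+\tfrac\lambda2\|\delta\|_1\le\tfrac12\|\Delta\|_{n,\mu}^2+\tfrac12C^2\mu^2+\tfrac\lambda2\|\delta\|_1.$$

The triangle inequality gives
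$$\|\gamma^*\|_1-\|\widehat\gamma\|_1\le2\min\{\|\delta_{S_0}\|_1,\|\gamma^*\|_1\}-\|\delta\|_1,$$
and (3.1) gives $\|\delta_{S_0}\|_1\le\sqrt{p_0}\|\Delta\|/\Lambda_{\min}$. Thus

$$\|\Delta\|_{n,\mu}^2+\lambda\|\delta\|_1\lesssim\mu^2+\lambda\min\{\sqrt{p_0}\|\Delta\|,\|\gamma^*\|_1\}. \tag{A.4}$$

Put $q=\min\{p_0,\|\gamma^*\|_1/\lambda\}$ and $\rho^2=\mu^2+q\lambda^2\lesssim R_n^2$. By (A.4), there is a constant $C_2\ge1$ such that

$$\|\Delta\|_{n,\mu}^2+\lambda\|\delta\|_1\le C_2\rho\|\Delta\|\qquad\text{whenever }\|\Delta\|\ge\rho.$$

Suppose that $\|\Delta\|>196C_2\rho$. Then $g=(f,\gamma)=14\Delta/\|\Delta\|$ satisfies

$$\|g\|=14,\qquad\|g\|_{n,\mu}\le1,\qquad\|\gamma\|_1^2\le d:=1+(14C_2\rho/\lambda)^2.$$

This is impossible on the event of Lemma 3. Since $d\asymp\rho^2/\lambda^2$, that lemma applies when $\rho\tau\le c_*$, for a small constant $c_*$. In that case $\lambda\le1$, so (A.1) gives $d\lesssim q+\mu^2/\lambda^2\lesssim q+\mu^{-2}$.

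Adding the failure probabilities and using $\min(1,3e^{-x})\le2e^{-x/2}$, we conclude that

$$\rho\tau\le c_*\quad\Longrightarrow\quad\mathbb P\big(\|\Delta\|>196C_2\rho\big)\le2\exp\Big(-\frac{cn}{q+\omega/\mu^2}\Big). \tag{A.5}$$

No constant so far depends on $\gamma^*$. Since $q\le p_0$ and $\rho\lesssim R_n$, this proves (ii).

For (i), let the constants depend on a bound for $\|\gamma^*\|_1$. If $\lambda\le1$, then (A.1) gives $\rho^2\lesssim\lambda$ and $q\lesssim1/\lambda\lesssim\mu^{-2}$. As $\sqrt\lambda\,\tau\to0$ when $\lambda\to0$, (A.5) proves (i) for all $\lambda$ below some constant $\lambda_0>0$.

If $\lambda\ge\lambda_0$, then $\mu\asymp\lambda$, and (A.4) gives $\|h\|_K\lesssim1$ and $\|\delta\|_1\lesssim\lambda$. On the event of Lemma 1 alone, we therefore have

$$\|\Delta\|\le\sqrt{s_1}\|h\|_K+C_z\|\delta\|_1\lesssim\lambda\lesssim R_n.\qquad∎$$

### A.4 Proof of Theorem 2

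Take $\mathcal T=[0,1]$, $\phi_\ell(t)=\sqrt2\cos(\ell\pi t)$ and $K(s,t)=\sum_{\ell\ge1}\ell^{-2}\phi_\ell(s)\phi_\ell(t)$. The functions $e_\ell=\phi_\ell/\ell$ form an orthonormal basis of $\mathcal H_K$. In both examples, $\mathbf Z$ is independent of $X$, has entries $\pm1$, and satisfies $\mathbb E\mathbf Z\mathbf Z^T=I$. Hence $\Pi=0$, and Conditions A and B hold.

**(i)** Let $Z$ and $\eta$ be uniform random signs, and let $N$ be a positive integer variable with $\mathbb P(N=\ell)\propto\ell^{-4}/\log(e\ell)$. Take the three to be independent, and set

$$X=\eta N\sqrt{\log(eN)}\,\phi_N,\qquad\text{so that}\qquad W=\eta\sqrt{\log(eN)}\,e_N.$$

Then $\mathbb E\|X\|_{\mathcal L_2}^2<\infty$, $\mathbb E\exp(\|W\|_K^2)=e\,\mathbb EN<\infty$ and $s_\ell\propto\ell^{-4}$. Conditions C and D follow, and $\mu^2\asymp R_n^2\asymp n^{-4/5}$.

For $n\ge2$, put
$$v_n=(\log n/\omega_n)^{1/2},\qquad x_n=n\mu^2/\omega_n,\qquad \ell_n=\lceil n^{1/5}v_n^{-1/4}\rceil.$$
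All three tend to infinity, and

$$s_{\ell_n}\asymp v_nR_n^2,\qquad n\mathbb P(N=\ell_n)\asymp x_n/v_n.$$

Choose an infinite set $\mathcal N$ on which the $\ell_n$ are distinct and $\sum_{n\in\mathcal N}v_n^{-1/2}\le1$. Let $f^*=\sum_{n\in\mathcal N}v_n^{-1/4}e_{\ell_n}$.

For large $n\in\mathcal N$, the sample misses the value $N=\ell_n$ with probability at least $\exp(-C'x_n/v_n)$. On that event $\widehat f$ is orthogonal to $e_{\ell_n}$, so

$$\|\widehat g-g^*\|^2\ge s_{\ell_n}v_n^{-1/2}\asymp v_n^{1/2}R_n^2.$$

Eventually this error exceeds $CR_n^2$, and its probability exceeds $2e^{-cx_n}$.

**(ii)** Let $X=\sum_\ell\ell^{-1}\eta_\ell\phi_\ell$ with independent uniform signs $\eta_\ell$. Then $W$ is bounded and $s_\ell=\ell^{-4}$, so Conditions C–E hold.

Let the first $p_0$ coordinates of $\mathbf Z$ be a random sign times a uniformly chosen row of a $p_0\times p_0$ Hadamard matrix. Let the other coordinates be independent uniform signs. Write $\mathbf a$ for the first row, and consider $\gamma^*=\pm t(\mathbf a,0)$.

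With probability $(1-1/p_0)^n\ge e^{-2n/p_0}$, the first row is never drawn. By orthogonality of the rows, both choices of $\gamma^*$ then produce the same data, with $Y_i=\varepsilon_i$. The two regression functions are at distance $2t\sqrt{p_0}$, so on this event $\widetilde g$ is at distance at least $t$ from one of them. For one of the two signs, this happens with probability at least $\frac12e^{-2n/p_0}$. ∎

## Appendix B. Some Useful Inequalities

**Gaussian concentration** (Ledoux, 2001). Let $\varepsilon\sim N(0,I_n)$, let $\Phi$ be $A$-Lipschitz, and suppose $\mathbb P(\Phi(\varepsilon)\le M)\ge1/2$. For $t>0$,

$$\mathbb P(\Phi(\varepsilon)>M+At)\le e^{-t^2/2}. \tag{B.1}$$

**Hoeffding's inequality** (Hoeffding, 1963). If $\bar U$ is the average of $k$ independent variables in $[-b,b]$, then for $t>0$,

$$\mathbb P(|\bar U-\mathbb E\bar U|>t)\le2e^{-kt^2/(2b^2)}. \tag{B.2}$$

**Change of measure.** For probability measures $\nu\ll\pi$, write $\mathrm{KL}(\nu\|\pi)=\int\log(d\nu/d\pi)\,d\nu$. For bounded measurable $F$,

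$$\int F\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^F\,d\pi. \tag{B.3}$$

This inequality of Donsker and Varadhan follows by applying Jensen's inequality under $\nu$ to $\log\{e^F/(d\nu/d\pi)\}$.

## References

P. Bellec and A. Tsybakov (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer. arXiv:1609.06675.

T. Cai and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, 107:1201–1216.

V. Chernozhukov, C. Hansen and Y. Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics*, 45:39–76.

I. Haviv and O. Regev (2017). The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*. Springer. arXiv:1507.01768.

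W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

J. Langford and J. Shawe-Taylor (2002). PAC-Bayes & margins. *Advances in Neural Information Processing Systems*, 15.

M. Ledoux (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

S. Lv, X. He and J. Wang (2021). Kernel-based estimation for partially functional linear model: Minimax rates and randomized sketches. arXiv:2110.09042. Journal version: *Journal of Machine Learning Research*, 24(55):1–38, 2023.

P. Müller and S. van de Geer (2015). The partial linear model in high dimensions. *Scandinavian Journal of Statistics*, 42:580–608.

R. Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194.

R. Schapire, Y. Freund, P. Bartlett and W. Lee (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686.

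N. Srebro, K. Sridharan and A. Tewari (2010). Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*, 23.

Y. Sun, F. Gomez and J. Schmidhuber (2012). On the size of the online kernel sparsification dictionary. arXiv:1206.4623.

H. Zhang and X. Lei (2023). Growing-dimensional partially functional linear models: Non-asymptotic optimal prediction error. *Physica Scripta*, 98:095216.
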